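# Sharp Noise Thresholds for Multivariate Laplace Mechanisms: The Role of the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy, a bounded scalar is often released with additive Laplace noise. In $\mathbb R^d$, every norm $N$ gives a version of this mechanism, with noise density proportional to $e^{-N(z)/b}$. We ask how the norm affects the amount of noise under which the latent distribution can still be recovered from $n$ reports. For all semialgebraic norms, all smooth norms and all $\ell_p$ norms, we show that consistent recovery in the 1-Wasserstein distance is possible if and only if $n/b^{d+2\kappa}\to\infty$. Here $N^\kappa$ is the first power of the norm that solves no nontrivial linear differential equation with constant coefficients. The exponent $d+2\kappa$ equals $3d$ for $\ell_1$ and $d+2$ for $\ell_p$ with $1<p<\infty$. For $\ell_\infty$ it is $d+2$ in odd dimensions and $d+4$ in even dimensions. No norm has exponent below $3$, and norms with exponent $3$ are dense in every dimension. Among norms that embed in $L_1$, which include all planar norms, the possible exponents are exactly $\bigcup_{k=1}^d[3k,d+2k]$. The nonparametric maximum likelihood estimator attains the threshold for smooth norms and for a dense family with exponent $3$.

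## 1 Introduction

**Motivation.** Xiong, Ju and Rao [19] asked how fast the scale $b_n$ of Laplace noise may grow before a distribution on an interval becomes impossible to recover. They proved that the nonparametric maximum likelihood estimator (NPMLE) is consistent if $b_n=o(n^{3/16}/\sqrt{\log n})$, and that every estimator fails if $b_n\gtrsim\sqrt n$.

For vector data there are many Laplace mechanisms. Any norm $N$ defines a $K$-norm mechanism [13], which adds noise with density proportional to $e^{-N(z)/b}$. The $\ell_1$ norm gives independent Laplace coordinates, and the Euclidean norm gives the planar Laplace mechanism used for location data [2]. In a fixed dimension all norms are equivalent, so these mechanisms have the same privacy budget $\epsilon\asymp1/b$ and the same noise variance up to constants. One might expect them to have the same recovery threshold as well. We ask whether they do, and what property of the norm determines it.

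**Our contributions.** Call $\gamma$ the *critical exponent* of a norm if recovery is possible exactly when $n/b_n^\gamma\to\infty$. Our first result is the formula $\gamma=d+2\kappa$ for a class that includes all semialgebraic, smooth and $\ell_p$ norms. The integer $\kappa$ is the first power for which $N^\kappa$ is annihilated by no nonzero constant-coefficient differential operator. It gives the following values.

| Norm on $\mathbb R^d$ | Critical exponent |
|---|---|
| $\ell_1$, or any finite sum $\sum_j\lvert v_j\cdot x\rvert$ | $3d$ |
| $\ell_p$ with $1<p<\infty$, or any smooth norm | $d+2$ |
| $\ell_\infty$ | $d+2$ for odd $d$, and $d+4$ for even $d$ |
| Polyhedral, with dual ball $K^\circ$ | $d+2+2\,\mathrm{drop}(K^\circ)$ |

The last row involves the adjoint degree drop, a polytope invariant introduced in [4]. The row for $\ell_\infty$ implies that, in even dimension, appending a zero to each record before privatizing it lowers the required sample size by a factor of order at least $1/\epsilon$.

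Our second result describes the range of the exponent. It is never below $3$, and an arbitrarily small perturbation of any norm makes it equal to $3$. For norms that embed in $L_1$ we find all possible values. In the plane this covers every norm, and the answer is $[3,4]\cup\{6\}$.

Our third result is that the NPMLE attains the threshold for smooth norms and for the perturbed norms. The case $d=1$ closes the gap in [19] at $b_n=o(n^{1/3})$.

**Related work.** The closest statistical work is [19]. Amorino and Gloter [1] showed that mechanisms acting separately on the coordinates have effective sample size at most of order $n\epsilon^{2d}$ for the joint law. This applies to $\ell_1$, where we find the exact exponent $3d$. Unrestricted locally private mechanisms have effective sample size $n\epsilon^2$ [10]. Multivariate Wasserstein deconvolution with a fixed noise law is treated in [16].

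Awan and Slavković [3] compare $K$-norm mechanisms by stochastic tightness, entropy and conditional variance. For data in a cube, all three criteria select $\ell_\infty$. Our results show that, for distribution recovery in even dimension, this choice needs a sample larger than the Euclidean norm does by a factor of order $\epsilon^{-2}$.

Several analytic ideas come from elsewhere. Gorin and Koldobskii [12] used Fourier transforms to study when the potential $\mu*N^\lambda$ determines a measure $\mu$. They treated $\ell_p$ and $\ell_\infty$, and the parity of the dimension already appears in that problem. Our $\kappa$ is the first integer power for which uniqueness holds among compactly supported measures. The properties of the degree drop are from [4]. The counting argument for semialgebraic norms is Bernstein's [5]. Estimating stable laws by counting large jumps follows [11, 14, 18]. The reduction in Section 2 is a form of the duality between two-point testing and the estimation of linear functionals [9].

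**Organization of the paper.** Section 2 sets up the model and reduces the problem to two analytic conditions. Section 3 proves the threshold formula, and Section 4 evaluates it. Section 5 determines the range of the exponent. Section 6 treats the NPMLE, and Section 7 concludes. The lemmas are proved in the appendices.

## 2 Model and preliminaries

Fix $a>0$ and let $\Theta=[-a,a]^d$. Let $N$ be a norm on $\mathbb R^d$ with unit ball $K$, and write $|\cdot|$ for the Euclidean norm. We call $N$ *smooth* if it is $C^\infty$ away from the origin. We observe
$$X_i=\theta_i+Z_i,\qquad i=1,\dots,n,$$
where the $\theta_i$ and $Z_i$ are all independent, $\theta_i\sim g_0\in\mathcal P(\Theta)$, and $Z_i$ has density
$$f_b(z)=c_Nb^{-d}e^{-N(z)/b},\qquad b\ge1.$$
By the triangle inequality, this mechanism is $\epsilon$-locally private with $\epsilon=\mathrm{diam}_N(\Theta)/b$. Write $m_g=g*f_b$. Uniformly in $g$, $x$ and $b\geq1$, we have $m_g(x)\asymp f_b(x)$. Implicit constants never depend on $n$, $b$ or $g_0$. The Fourier transform is $\widetilde u(\xi)=\int e^{i\xi\cdot x}u(x)\,dx$.

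**Definition 2.1 (Critical exponent).** The norm $N$ has critical exponent $\gamma$ if the following holds for every sequence $b_n\ge1$.

- If $n/b_n^\gamma\to\infty$, some estimator $g_n^\star$ satisfies $\sup_{g_0}\mathbb E\,W_1(g_n^\star,g_0)\to0$.
- Otherwise, no estimator satisfies $W_1(g_n^\star,g_0)\to0$ in probability for every $g_0$.

For a finite signed measure $\mu$ on $\Theta$, define
$$Q_b(\mu)=\int\frac{(\mu*f_b)^2}{f_b}.$$
The Cauchy–Schwarz inequality and the bound $f_b\le c_Nb^{-d}$ give
$$Q_b(\mu)\ge\mu(\Theta)^2,\qquad Q_b(\mu)\ge c_Nb^{-d}\|\mu*e^{-N/b}\|_2^2.\tag{1}$$
Put $G_j(x)=\int(N(x-y)-N(x))^j\mu(dy)$. The difference $N(x-y)-N(x)$ is bounded for $y\in\Theta$. Hence, for each $J$ and uniformly in $x$,
$$\frac{\mu*f_b}{f_b}(x)=\sum_{j=0}^{J-1}\frac{(-1)^j}{j!\,b^j}G_j(x)+O(b^{-J}).\tag{2}$$

For $\gamma>0$, our lower and upper bounds rest on two conditions.

- $\mathsf L(\gamma)$: some nonzero $\mu$ satisfies $Q_b(\mu)\lesssim b^{-\gamma}$ for all $b\ge1$.
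- $\mathsf U(\gamma)$: if $b_l\to\infty$, $\mu_l\to\mu$ weakly, and $b_l^\gamma Q_{b_l}(\mu_l)\to0$, then $\mu=0$.

**Lemma 2.2 (Reduction).**

1. Under $\mathsf L(\gamma)$, no estimator is consistent at every $g_0$ unless $n/b_n^\gamma\to\infty$.
2. Under $\mathsf U(\gamma)$, for each $\delta>0$ there is $C_\delta$ such that
$$W_1(g,g')\le\delta+C_\delta\,b^{\gamma/2}Q_b(g-g')^{1/2}\quad\text{for all }g,g'\in\mathcal P(\Theta),\ b\ge1,\tag{3}$$
and some estimator has maximal risk at most $\delta+C_\delta(b^\gamma/n)^{1/2}$.
3. If $N_1$ and $N_2$ satisfy $\mathsf L(\gamma_1)$ and $\mathsf L(\gamma_2)$, then the norm $N_1(x)+N_2(y)$ on the product space satisfies $\mathsf L(\gamma_1+\gamma_2)$. The same holds for $\mathsf U$.

Letting $\delta\to0$ slowly, we see that $\mathsf L(\gamma)$ and $\mathsf U(\gamma)$ together make $\gamma$ the critical exponent. The proof also shows that the sample size needed for a fixed small risk is then of exact order $\epsilon^{-\gamma}$.

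We will use one consequence of convexity.

**Lemma 2.3 (Gradient oscillation).** The function
$$\omega(x)=\operatorname*{ess\,sup}_{y\in\Theta}|\nabla N(x-y)-\nabla N(x)|,$$
defined almost everywhere, satisfies $\int\omega^2f_b\lesssim1/b$.

## 3 The index of a norm and the noise threshold

**Definition 3.1 (Index).** A tempered distribution $u$ is *degenerate* if $P(\partial)u=0$ on $\mathbb R^d$ for some nonzero polynomial $P$. The *index* of $N$ is
$$\kappa=\inf\{j\ge1:N^j\text{ is not degenerate}\}\in\{1,2,\dots,\infty\}.$$

If $\widetilde u$ is a nonzero continuous function on some open set, then $u$ is not degenerate. If $\widetilde u$ is supported in the zero set of a nonzero polynomial, then a power of that polynomial annihilates $\widetilde u$ [15, Theorem 2.3.3], so $u$ is degenerate. For any integer $1\le k\le\kappa$, multiplying annihilators gives a nonzero real polynomial $P$ with
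$$P(\partial)N^j=0\quad\text{for }0\le j<k.\tag{4}$$

**Proposition 3.2 (Bounds for an arbitrary norm).** If $\kappa<\infty$, then $\mathsf U(d+2\kappa)$ holds. For every integer $1\le k\le\kappa$, $\mathsf L(2k+1)$ holds. In particular, every norm satisfies $\mathsf L(3)$.

*Proof.* Let $b_l,\mu_l,\mu$ be as in $\mathsf U(d+2\kappa)$. By (1), $b_l^\kappa\,\mu_l*e^{-N/b_l}\to0$ in $L^2$. Apply $P(\partial)$ from (4) with $k=\kappa$. This removes the first $\kappa$ terms of the exponential series. The remainder, multiplied by $b_l^\kappa$, converges locally uniformly to $(-N)^\kappa/\kappa!$. Therefore $\sigma*N^\kappa=0$, where $\sigma=P(\partial)\mu$.

Suppose $\mu\ne0$. Then $\widetilde\sigma$ is a nonzero entire function. Let $R$, of degree $r$, be its first nonzero homogeneous Taylor term. Since $\widetilde{N^\kappa}$ is homogeneous,
$$\lambda^{-r}\,\widetilde\sigma(\lambda\xi)\,\widetilde{N^\kappa}=0\quad\text{for all }\lambda>0.$$
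As $\lambda\to0$, the multiplier converges to $R$ locally uniformly with all its derivatives. Thus $R\,\widetilde{N^\kappa}=0$, which contradicts the definition of $\kappa$.

For the lower bound, take $P$ from (4) and $\mu=P(\partial)\partial_1^{k+1}\psi$, where $\psi\ne0$ is smooth and supported in $\Theta$. Then $G_j=0$ for $j<k$, and $\mu$ annihilates polynomials of degree at most $k$. For $y\in\Theta$,
$$N(x-y)-N(x)=-y\cdot\nabla N(x)+O(\omega(x)),$$
so $|G_k|\lesssim\omega$. Now (2) with $J=k+1$ and Lemma 2.3 give $Q_b(\mu)\lesssim b^{-2k-1}$. ∎

The exponent $d+2\kappa$ has a simple meaning. A report falls within bounded distance of $\Theta$ with probability of order $b^{-d}$. There, the hardest alternatives change the likelihood by a relative amount $b^{-\kappa}$. To match this exponent from below, we must also hide the alternatives from distant reports.

**Definition 3.3 (Tame norm).** A norm is *tame* if, for all integers $j,M\ge1$, some nonzero real $\psi\in C_c^\infty(\mathbb R^d)$ satisfies $(\psi*N^j)(x)=O(|x|^{-M})$ as $|x|\to\infty$.

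By homogeneity, the support of $\psi$ can be placed in any neighborhood of the origin.

**Proposition 3.4 (Lower bound for tame norms).** A tame norm satisfies $\mathsf L(d+2k)$ for every integer $1\le k\le\kappa$.

*Proof.* Set $J=k+d$. Choose nonzero $\psi_1,\dots,\psi_J$ supported in $\Theta/J$ with $\psi_j*N^j=O(|x|^{-J-d})$. With $P$ from (4), let
$$\mu=P(\partial)(\psi_1*\cdots*\psi_J).$$
Its Fourier transform is a product of nonzero entire functions, so $\mu\ne0$. We have
$$G_j=\sum_{i=0}^j\binom ji(-N)^{j-i}\,(\mu*N^i).$$
This vanishes for $j<k$. For $k\le j<J$ it is $O((1+|x|)^{-d})$, so it lies in $L^2(\mathbb R^d)$. Since $f_b\lesssim b^{-d}$, (2) gives $Q_b(\mu)\lesssim b^{-d-2k}+b^{-2J}\lesssim b^{-d-2k}$. ∎

A norm is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples are polyhedral norms, sums of Euclidean norms of blocks, and the operator and nuclear norms of matrices.

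**Lemma 3.5 (Standard norms are tame).** Smooth norms, $\ell_p$ norms and semialgebraic norms are tame. Semialgebraic norms have finite index.

**Theorem 3.6 (Noise threshold).** Every tame norm of finite index, and in particular every semialgebraic norm, has critical exponent $d+2\kappa$.

*Proof.* Combine Propositions 3.2 and 3.4 with Lemmas 2.2 and 3.5. ∎

## 4 Computation of the index

Suppose $K$ is a polytope, with polar $K^\circ$. The *canonical form* of $K^\circ$ is defined for interior points $y$ by
$$\Omega(y)=d!\,\mathrm{vol}\big((K^\circ-y)^\circ\big)=\int e^{y\cdot x-N(x)}\,dx.$$
It is a rational function with denominator $\prod_v(1-v\cdot y)$, where $v$ ranges over the vertices of $K$. Following [4], set
$$\mathrm{drop}(K^\circ)=-d-1-\deg\Omega\ \ge0,$$
where the degree of a rational function is that of its numerator minus that of its denominator.

**Theorem 4.1 (Values of the index).** Smooth norms and $\ell_p$ norms with $1<p<\infty$ have index $1$, and hence critical exponent $d+2$. A polyhedral norm has index $1+\mathrm{drop}(K^\circ)$, and hence critical exponent $d+2+2\,\mathrm{drop}(K^\circ)$.

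*Proof.* By Theorem 3.6 and Lemma 3.5, it suffices to compute the index.

If $N$ is smooth, then $\widetilde N$ is smooth away from the origin [15, Theorem 7.1.18]. It is not supported at the origin, because $N$ is not a polynomial. Thus $\kappa=1$.

For $\ell_p$ we may assume $d\ge2$. We give a direct computation in the manner of [12]. Let $\tau$ be the Fourier transform of $e^{-|x|^p}$ on $\mathbb R$. That function has an integrable second derivative, so $|\tau(s)|\lesssim(1+s^2)^{-1}$. For some $c>0$,
$$\|x\|_p=c\int_0^\infty\big(1-e^{-\|x/t\|_p^p}\big)\,dt.$$
Hence, off the coordinate hyperplanes, $\widetilde N$ is the continuous function
$$\widetilde N(\xi)=-c\int_0^\infty t^d\prod_{i=1}^d\tau(t\xi_i)\,dt.$$
Set $\xi_d=1$ and integrate against $\prod_{i<d}\xi_i^{1/d}$ over $(0,\infty)^{d-1}$. The integral converges absolutely and equals $-cI^d$, where $I=\int_0^\infty s^{1/d}\tau(s)\,ds$. Since $|s|^{1/d}$ is a positive multiple of $\int(1-\cos sx)|x|^{-1-1/d}dx$, the number $I$ is a positive multiple of $\int(1-e^{-|x|^p})|x|^{-1-1/d}dx$. So $I\ne0$ and $\kappa=1$.

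For a polyhedral norm, put $k=1+\mathrm{drop}(K^\circ)$. By analytic continuation, the Fourier transform of $e^{-tN}$ is $t^{-d}\Omega(i\xi/t)$. As $t\downarrow0$,
$$t^{-d}\Omega(i\xi/t)=t^k\big(R(\xi)+O(t)\big)$$
locally uniformly off the hyperplanes $v^\perp$, where $R$ is a nonzero rational function. On the other hand, $e^{-tN}=\sum_{j\le k}(-tN)^j/j!+O(t^{k+1})$ as tempered distributions. Comparing coefficients shows that $\widetilde{N^j}$ is supported on the hyperplanes for $j<k$. It also shows that $\widetilde{N^k}$ is a nonzero multiple of $R$ off them. Thus $\kappa=k$. ∎

We now use the following facts from [4, Theorem 3.5, Lemma 3.7 and Theorem 4.5]. The drop of a $d$-dimensional polytope is at most $d-1$, with equality exactly for zonotopes. For a centrally symmetric polytope it has the parity of $d-1$. For the cross-polytope it is $0$ when $d$ is odd and $1$ when $d$ is even. Theorem 4.1 turns these into statistical statements.

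**Corollary 4.2 (Polyhedral norms).** The critical exponent of a polyhedral norm is at most $3d$ and is congruent to $3d$ modulo $4$. It equals $3d$ exactly when $N$ is a finite sum $\sum_j|v_j\cdot x|$. For $\ell_\infty$ it is $d+2$ when $d$ is odd and $d+4$ when $d$ is even.

**Corollary 4.3 (Padding the record).** Let $d$ be even and $\epsilon_n=2a/b_n$. The $\ell_\infty$ mechanism on $\mathbb R^d$ permits consistent recovery only if $n\epsilon_n^{d+4}\to\infty$. The $\ell_\infty$ mechanism on $\mathbb R^{d+1}$, applied to $(\theta_i,0)$, has the same privacy budget and permits it whenever $n\epsilon_n^{d+3}\to\infty$.

*Proof.* Apply Corollary 4.2 in dimensions $d$ and $d+1$. In the second case, project the estimate onto the first $d$ coordinates. ∎

## 5 Range of the critical exponent

### 5.1 Norms with exponent three

A kink of the norm along a hyperplane $v^\perp$ reveals the law of $v\cdot\theta$ once $n\gg b^3$. Kinks in sufficiently many directions therefore reveal the whole distribution.

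**Theorem 5.1 (A dense family with the smallest exponent).** Let $N_0$ be any norm, let $(v_j)$ be dense in the unit sphere, and let $c_j>0$ be summable. Then
$$N(x)=N_0(x)+\sum_jc_j|v_j\cdot x|$$
satisfies $\mathsf U(3)$ and has critical exponent $3$.

*Proof.* By Proposition 3.2 we only need $\mathsf U(3)$, and we may assume $d\ge2$. Let $b=b_l$, $\mu_l$ and $\mu$ be as in that condition, and fix $v=v_j$.

At almost every $w\in v^\perp$, the restriction of $N$ to $v^\perp$ is differentiable. The directional derivative $N'(w;\cdot)$ is then a sublinear function that is linear on $v^\perp$. Therefore
$$D_b(y):=N(bw+y)-bN(w)\ \longrightarrow\ N'(w;y)=\ell_w\cdot y+c_w|v\cdot y|$$
locally uniformly, for some vector $\ell_w$ and some $c_w\ge c_j$. Substituting $x=bw+rv$ in (1) gives
$$b^3Q_b(\mu_l)\gtrsim\int_{v^\perp}\int_{\mathbb R}e^{-2N(w)}\Big[b\int e^{-D_b(rv-y)/b}\mu_l(dy)\Big]^2dr\,dw.$$
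By (1), $b\mu_l(\Theta)\to0$. So the bracket converges to $-\int N'(w;rv-y)\,\mu(dy)$, and Fatou's lemma shows that this limit is zero almost everywhere.

Differentiate twice in $r$, in the sense of distributions. It follows that the image of $\mu$ under $y\mapsto v\cdot y$ is zero. Hence $\widetilde\mu$ vanishes on every line $\mathbb Rv_j$, and $\mu=0$. ∎

### 5.2 Norms of $L_1$ type

A norm is of *$L_1$ type* if
$$N(x)=\int|v\cdot x|\,\rho(dv)$$
for a finite positive measure $\rho$ on the unit sphere whose support spans $\mathbb R^d$. These are the norms that embed isometrically in $L_1$, and they include every norm on $\mathbb R^2$ [7]. Let $V_k$ be the union of the linear spans of at most $k$ points of $\operatorname{supp}\rho$, with $V_0=\{0\}$.

Let $\nu$ be the image of $\rho(dv)\,ds/(\pi s^2)$ under $(v,s)\mapsto sv$, where $s\in\mathbb R\setminus\{0\}$. Then $N(x)=\int(1-\cos x\cdot z)\,\nu(dz)$. So $e^{-tN}$ is the characteristic function of $Y_t$, where $Y$ is the symmetric 1-stable process with Lévy measure $\nu$. The density of $Y_t$ is $p_t(\xi)=t^{-d}p_1(\xi/t)$. Fubini's and Plancherel's theorems give
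$$\int\widetilde\mu\,p_t=\int e^{-tN}d\mu,\qquad S_t(\mu):=t^d\|\mu*e^{-tN}\|_2^2=(2\pi t)^d\int|\widetilde\mu|^2p_t^2.\tag{5}$$

We need four lemmas.

**Lemma 5.2 (Index of an $L_1$-type norm).** The index is the least $k$ such that no nonzero polynomial vanishes on $V_k$. Hence $\kappa\le d$, with equality exactly when $\rho$ has finite support. Any polynomial that vanishes on $V_{k-1}$ satisfies (4).

**Lemma 5.3 (Removing the weight).** If $S_t(\mu)\lesssim t^\gamma$ for $0<t\le1$, then $Q_b(\mu)\lesssim b^{-\gamma}$ for $b\ge1$.

**Lemma 5.4 (Stable density bound).** For $1\le k\le d$, we have $p_1(\xi)\lesssim\operatorname{dist}(\xi,V_{k-1})^{-2k}$.

**Lemma 5.5 (Intermediate exponents).** For every $s\in[0,d-1]$, some norm of $L_1$ type on $\mathbb R^d$ satisfies both $\mathsf L(3+s)$ and $\mathsf U(3+s)$.

**Theorem 5.6 (All exponents of $L_1$ type).** For a norm of $L_1$ type, the condition $n/b_n^{3\kappa}\to\infty$ is necessary for consistent recovery, and $n/b_n^{d+2\kappa}\to\infty$ is sufficient. The set of critical exponents of such norms on $\mathbb R^d$ is exactly
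$$\bigcup_{k=1}^d[3k,\,d+2k].$$
This is $[3,4]\cup\{6\}$ for $d=2$, and $[3,3d-4]\cup[3d-3,3d-2]\cup\{3d\}$ for $d\ge3$. The value $3d$ occurs exactly for finite sums $\sum_j|v_j\cdot x|$.

*Proof.* Sufficiency follows from Proposition 3.2. For necessity we prove $\mathsf L(3\kappa)$.

Since $V_{\kappa-1}$ is a cone, Lemma 5.2 gives a nonzero real homogeneous polynomial $P$ that vanishes on it. Take a nonzero real smooth $\psi$ supported in $\Theta/2$. Let $\mu$ be the convolution of $P(\partial)^\kappa\psi$ with its reflection. Because $\widetilde\psi$ decays rapidly,
$$0\le\widetilde\mu=P^{2\kappa}|\widetilde\psi|^2\lesssim\operatorname{dist}(\cdot,V_{\kappa-1})^{2\kappa}.$$
Lemma 5.4 gives $\widetilde\mu\,p_t\lesssim t^{2\kappa-d}$. Also $\int N^jd\mu=0$ for $j<\kappa$, so $\int\widetilde\mu\,p_t\lesssim t^\kappa$ by (5). Hence
$$S_t(\mu)\lesssim t^d\cdot t^{2\kappa-d}\cdot t^\kappa=t^{3\kappa},$$
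and Lemma 5.3 gives $\mathsf L(3\kappa)$.

It follows that any critical exponent lies in $[3\kappa,d+2\kappa]$. Together with Lemma 5.2, this proves one inclusion and the last assertion.

Conversely, let $1\le k\le d$ and $0\le s\le d-k$. Take the norm $N_1$ on $\mathbb R^{d-k+1}$ given by Lemma 5.5. The absolute value on $\mathbb R$ satisfies $\mathsf L(3)$ and $\mathsf U(3)$. By Lemma 2.2(3), the norm $N_1(x)+|y_1|+\dots+|y_{k-1}|$ has critical exponent $3k+s$. ∎

## 6 Consistency of the NPMLE

Let $\widehat g_n$ be a measurable maximizer of $\sum_i\log m_g(X_i)$ over $\mathcal P(\Theta)$. The next lemma separates the likelihood ratio into a finite-dimensional part and a small remainder.

**Lemma 6.1 (Kernel decomposition).** Let $\gamma=3$ with $N$ arbitrary, or let $\gamma=d+2$ with $N$ smooth. For almost every $x$ and all $\theta\in\Theta$,
$$f_b(x-\theta)/f_b(x)=\pi_x(\theta)+R_x(\theta).$$
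Here $\pi_x$ is a polynomial of degree at most $d$ whose coefficients are bounded measurable functions of $x$. The remainder satisfies $R_x(0)=0$ and is $\Lambda(x)$-Lipschitz, with $\int\Lambda^2f_b\lesssim b^{-\gamma}$.

**Theorem 6.2 (The NPMLE attains the threshold).** Let $N$ be smooth and $\gamma=d+2$, or let $N$ be as in Theorem 5.1 and $\gamma=3$. Then $\sup_{g_0}\mathbb E\,W_1(\widehat g_n,g_0)\to0$ if and only if $b_n=o(n^{1/\gamma})$.

*Proof.* Necessity follows from Theorems 4.1 and 5.1. For sufficiency, write $\mathbb P$ for the law of $X_1$, $\mathbb P_n$ for the empirical law, and $\|\cdot\|$ for the $L^2(\mathbb P)$ norm. Put $u_g=m_g/m_{g_0}-1$. Then $1+u_g\asymp1$, $\mathbb Pu_g=0$ and $\|u_g\|^2\asymp Q_b(g-g_0)$. In particular, $\mathbb P\log(1+u_g)\le-c\|u_g\|^2$.

Let $r=\eta b^{-\gamma/2}$ with $0<\eta\le1$. If $\|u_{\widehat g_n}\|\ge r$, concavity of the log-likelihood gives a $g$ between $g_0$ and $\widehat g_n$ with $\|u_g\|=r$ and $\mathbb P_n\log(1+u_g)\ge0$. Markov's inequality, symmetrization and contraction [17] then give
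$$\Pr\big(\|u_{\widehat g_n}\|\ge r\big)\lesssim r^{-2}\,\mathbb E\sup_{\|u_g\|\le r}\Big|\frac1n\sum_{i=1}^n\sigma_iu_g(X_i)\Big|,$$
where the $\sigma_i$ are independent signs.

By Lemma 6.1, $u_g=v_g+w_g$, where $v_g$ lies in a linear space of dimension at most $\binom{2d}d$ that does not depend on $g$, and
$$w_g(x)=\frac{f_b(x)}{m_{g_0}(x)}\int R_x\,d(g-g_0).$$
We have $\|w_g\|\lesssim b^{-\gamma/2}$, so $\|v_g\|\lesssim b^{-\gamma/2}$ whenever $\|u_g\|\le r$. Expanding in an orthonormal basis shows that the $v_g$ contribute $O(b^{-\gamma/2}n^{-1/2})$ to the expected supremum. The $w_g$ contribute at most
$$2\,\mathbb E\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\sigma_i\frac{f_b(X_i)}{m_{g_0}(X_i)}R_{X_i}(\theta)\Big|\lesssim n^{-1/2}\|\Lambda\|\lesssim b^{-\gamma/2}n^{-1/2},$$
by Dudley's entropy bound for a process that is Lipschitz on a cube and vanishes at $0$. Therefore
$$\Pr\big(b^{\gamma/2}\|u_{\widehat g_n}\|\ge\eta\big)\lesssim\eta^{-2}(b^\gamma/n)^{1/2}$$
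uniformly in $g_0$. Since $\mathsf U(\gamma)$ holds and $W_1$ is bounded on $\mathcal P(\Theta)$, inequality (3) completes the proof. ∎

## 7 Conclusion

Equivalent norms give Laplace mechanisms whose sample requirements differ by powers of the privacy budget. For the standard norms, the exponent is determined by the differential equations that the powers of the norm satisfy. Among polyhedral norms and among norms of $L_1$ type, independent Laplace coordinates have the largest possible exponent.

The results have three limits. First, we have not proved that $\kappa\le d$ for every norm in dimension $d\ge3$, or even that $\kappa$ is finite outside the classes treated here. Second, the thresholds concern fixed accuracy. The constant $C_\delta$ in Lemma 2.2 may grow quickly as $\delta\to0$, so Theorem 5.1 does not show that a small perturbation helps at moderate $\epsilon$. Third, we prove that the NPMLE attains the threshold only for the norms of Theorem 6.2. The other upper bounds use the estimator of Lemma 2.2.

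## Appendix A. Proofs for Section 2

**Proof of Lemma 2.2.** *Part 1.* By (1), the measure in $\mathsf L(\gamma)$ has total mass zero. After rescaling, it equals $g_+-g_-$ for two distinct probability measures. The Kullback–Leibler divergence between the corresponding samples is at most
$$n\,\chi^2(m_{g_+},m_{g_-})\lesssim n\,b_n^{-\gamma}.$$
If this is bounded along a subsequence, the Bretagnolle–Huber inequality keeps the sum of the errors of any test away from zero there. An estimator consistent at both $g_+$ and $g_-$ would give a test whose errors tend to zero.

*Part 2.* Fix $\phi\in C(\Theta)$ and $\delta>0$. We claim that, for some $C$ and all $\mu$ and $b\ge1$,
$$\Big|\int\phi\,d\mu\Big|\le\delta\,|\mu|(\Theta)+Cb^{\gamma/2}Q_b(\mu)^{1/2}.\tag{6}$$
Otherwise there are $b_l\geq1$ and $\mu_l$ with $|\mu_l|(\Theta)=1$, $|\int\phi\,d\mu_l|>\delta$ and $b_l^\gamma Q_{b_l}(\mu_l)\to0$. Along a subsequence, $\mu_l\to\mu\ne0$ weakly and $b_l\to b\in[1,\infty]$. Condition $\mathsf U(\gamma)$ excludes $b=\infty$. If $b<\infty$, Fatou's lemma gives $\mu*f_b=0$. The entire function $\widetilde\mu$ then vanishes near the origin, so $\mu=0$. This contradiction proves (6).

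Apply the Hahn–Banach theorem to the functional $\int\phi\,d\mu$ on the pairs $(\mu,(\mu*f_b)/f_b)$, with the second component in $L^2(f_b)$. Using (6) and then taking $\mu$ to be a point mass, we obtain $h_b$ with
$$\int h_b^2f_b\le C^2b^\gamma,\qquad\sup_{\theta\in\Theta}\big|\mathbb E\,h_b(\theta+Z_1)-\phi(\theta)\big|\le\delta.\tag{7}$$

Take a finite uniform $\delta$-net $(\phi_j)$ of the 1-Lipschitz functions on $\Theta$ that vanish at $0$. Kantorovich duality gives
$$W_1(g,g')\le2\delta+\max_j\Big|\int\phi_j\,d(g-g')\Big|.$$
With (6), this proves (3) with $4\delta$ in place of $\delta$. By (7), each $\int\phi_j\,dg_0$ has a sample-mean estimate with bias at most $\delta$ and variance at most $C_\delta b^\gamma/n$. Choose $g\in\mathcal P(\Theta)$ to minimize the largest discrepancy from these estimates. Its risk is at most $4\delta+C_\delta'(b^\gamma/n)^{1/2}$. Now replace $\delta$ by $\delta/4$.

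*Part 3.* The noise density is a product, so $Q_b$ is multiplicative on product measures. This proves the claim for $\mathsf L$. For $\mathsf U$, products of the functions in (7) give (7) with exponent $\gamma_1+\gamma_2$ for $\phi_1\otimes\phi_2$ and any $\delta$. By linearity and the Stone–Weierstrass theorem, (7) holds for all continuous $\phi$. By Cauchy–Schwarz, (7) implies (6), which implies $\mathsf U(\gamma_1+\gamma_2)$. ∎

**Proof of Lemma 2.3.** The function $r(y)=N(x-y)-N(x)+y\cdot\nabla N(x)$ is convex and nonnegative. Its Lipschitz constant on $\Theta$ is therefore at most $a^{-1}\sup_{2\Theta}r$. Let $v_i$ be $2ad$ times the $i$th coordinate vector. The convex hull of the $\pm v_i$ contains $2\Theta$, so
$$\omega(x)\lesssim\sum_{i=1}^d\big[N(x+v_i)+N(x-v_i)-2N(x)\big].$$
For fixed $v$, a change of variables gives
$$\int\big[N(x+v)+N(x-v)-2N(x)\big]f_b(x)\,dx=\int\big[N(x+v)-N(x)\big]\big[f_b(x)-f_b(x+v)\big]dx.$$
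The right side is at most $N(v)(e^{N(v)/b}-1)\lesssim1/b$. Since $\omega$ is bounded, the lemma follows. ∎

## Appendix B. Proof for Section 3

**Proof of Lemma 3.5.** *Smooth norms and $\ell_p$ with $p<\infty$.* On the cone $|x_i|>|x|/(2\sqrt d)$, the derivative $\partial_i^rN^j$ is continuous and is $O(|x|^{j-r})$. Take $\psi=(\partial_1\cdots\partial_d)^{j+M}\psi_0$ for a nonzero test function $\psi_0$. For large $x$, the set $x-\operatorname{supp}\psi_0$ lies in one of these cones. Moving $\partial_i^{j+M}$ onto $N^j$ gives the required decay. The $\ell_\infty$ norm is semialgebraic and is covered next.

*Semialgebraic norms are tame.* Put $u=N^j$. We first show that
$$\dim\operatorname{span}\{\partial^\beta(x^\alpha u):|\alpha|+|\beta|\le r\}\le Cr^d\quad\text{for all }r\ge1,\tag{8}$$
where derivatives are taken in the sense of distributions.

Since $u$ is semialgebraic, $A(x,u(x))=0$ for some nonzero squarefree polynomial $A(x,t)$. Let $q(x)$ be the square of the resultant of $A$ and $\partial_tA$ with respect to $t$. This is a nonzero polynomial in the ideal generated by $A$ and $\partial_tA$. On $\{q>0\}$, the implicit function theorem shows that $u$ is smooth and that each $q\,\partial_iu$ is a polynomial in $(x,u)$. By induction, for $|\alpha|+|\beta|\le r$,
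$$\partial^\beta(x^\alpha q^su)=q^{s-r}B_{\alpha,\beta,s}(x,u)\quad\text{on }\{q>0\}.$$
Here $B_{\alpha,\beta,s}$ is a polynomial of degree $O(r)$, uniformly in $s$.

For real $s>r+1$, the function $x^\alpha q^su$ is $C^r$, and its derivatives up to order $r$ vanish on $\{q=0\}$. The identity then holds on all of $\mathbb R^d$. Polynomials of degree $O(r)$ in $d+1$ variables, taken modulo $A$, form a space of dimension $O(r^d)$. Thus (8) holds with $q^su$ in place of $u$, with $C$ independent of $s$ and $r$.

This rank bound says that all sufficiently large determinants of pairings with test functions vanish. These determinants are analytic in $\operatorname{Re}s>0$. As $s\downarrow0$ they converge to the corresponding determinants for $u$. This proves (8).

Suppose $h$ of the functions $x^\alpha u$ are linearly independent over the ring $\mathbb R[\partial]$. Then the dimension in (8) is at least $(h/d!-o(1))r^d$, so $h\le C\,d!$. Hence there is a finite maximal independent family $(x^{\alpha_l}u)_l$. Put $r_0=\max_l|\alpha_l|$. By maximality, for each $r$ there is a nonzero polynomial $R$ with
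$$R(\partial)(x^\beta u)\in\sum_l\mathbb R[\partial]\,(x^{\alpha_l}u)\quad\text{for all }|\beta|\le r.$$
Take $\psi=R(\partial)^{r+1}\psi_0$. For $|\alpha|=r$,
$$x^\alpha(\psi*u)=\sum_{\beta\le\alpha}\binom\alpha\beta(x^{\alpha-\beta}\psi)*(x^\beta u).$$
By Leibniz's rule on the Fourier side, each $x^{\alpha-\beta}\psi$ is $R(\partial)$ applied to a test function. Each term is therefore a sum of convolutions of test functions with the $x^{\alpha_l}u$, and is $O(|x|^{r_0+j})$. So $\psi*u=O(|x|^{r_0+j-r})$, and $r$ is arbitrary.

*Semialgebraic norms have finite index.* Integrating over the level sets of $N$ gives
$$\widetilde f_1(s\xi)=c_N\,d!\int_K\operatorname{Re}\,(1-is\,\xi\cdot y)^{-d-1}dy.$$
For fixed $\xi$, the integrand is a bounded semialgebraic function of $(s,y)$. By [8], finite volumes of the fibers of a globally subanalytic family are polynomials in globally subanalytic functions of the parameter and their logarithms. Apply this to the subgraphs of the positive and negative parts of the integrand. It follows that, for large $s$, $\widetilde f_1(s\xi)$ is a polynomial in $\log s$ whose coefficients are convergent Puiseux series in $1/s$.

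This function of $s$ is real analytic on $\mathbb R$ and equals $1$ at $s=0$, so it is not eventually zero. Thus, for some integer $M=M(\xi)$,
$$|\widetilde f_1(s\xi)|\ge s^{-M}\quad\text{for all }s\ge M.$$
One value of $M$ works on a set of $\xi$ of positive measure. For any fixed $\mu\ne0$, $\widetilde\mu$ is nonzero almost everywhere. So (1) and Plancherel's theorem give $Q_b(\mu)\gtrsim b^{d-2M}$ for large $b$. Hence $\mathsf L(\gamma)$ fails for large $\gamma$, and Proposition 3.4 forces $\kappa<\infty$. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 5.2.** Suppose $P$ vanishes on $V_k$. Let $W$ be the span of $v_1,\dots,v_j\in\operatorname{supp}\rho$, with $0\le j\le k$. Then $P$ lies in the ideal generated by the linear forms that vanish on $W$. The product $\prod_i|v_i\cdot x|$ is invariant under translations by $W^\perp$, so $P(\partial)$ annihilates it. Integrating against $\rho^{\otimes j}$ gives $P(\partial)N^j=0$.

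Conversely, suppose $P(\partial)N^j=0$ for $0\le j\le k$, with $P$ real. Let $\xi_0=\sum_{i=1}^ks_iv_i$, with $v_i\in\operatorname{supp}\rho$ and $s_i\ne0$. Choose a real test function $\psi$ with $\widetilde\psi(\xi_0)\ne0$, and let $\mu$ be the convolution of $P(\partial)\psi$ with its reflection. Then $\widetilde\mu\ge0$, and (5) gives $\mathbb E\,\widetilde\mu(Y_t)=O(t^{k+1})$.

On the other hand, $Y_t$ lies in any given neighborhood of $\xi_0$ with probability $\gtrsim t^k$ for small $t$. To see this, require exactly $k$ jumps larger than $\min_i|s_i|/2$, located near the points $s_iv_i$. The sum of the smaller jumps is independent of these and tends to zero in probability. Hence $\widetilde\mu(\xi_0)=0$, so $P(-i\xi_0)=0$. By continuity, $P(-i\,\cdot)$ vanishes on $V_k$. This proves the formula for $\kappa$.

Since $V_d=\mathbb R^d$, we have $\kappa\le d$. If the support is finite, then $V_{d-1}$ is a finite union of proper subspaces, so $\kappa=d$. Conversely, let $\kappa=d\ge2$. A nonzero polynomial vanishes on only finitely many hyperplanes, so points of the support span only finitely many hyperplanes. Each point of the support can be completed to a basis from the support, and so spans the intersection of $d-1$ of these hyperplanes. The support is therefore finite. ∎

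**Proof of Lemma 5.3.** Choose $J$ with $2J\ge\gamma$, and put $\Phi_t=e^{tN}(\mu*e^{-tN})$. For $R\ge1$, let $\|\cdot\|_R$ be the $L^2$ norm under the uniform probability measure on $RK$. The hypothesis gives
$$\|\Phi_{1/(lR)}\|_R\lesssim R^{-\gamma/2},\qquad l=1,\dots,J.$$
Insert (2) and invert the Vandermonde matrix $(l^{-j})$. This gives $\|G_j\|_R\lesssim R^{j-\gamma/2}$ for $j<J$. Summing over the shells $(h-1)b\le N<hb$,
$$\int G_j^2f_b\lesssim\sum_{h\ge1}e^{-h}h^d(hb)^{2j-\gamma}\lesssim b^{2j-\gamma}.$$
A second use of (2) proves the lemma. ∎

**Proof of Lemma 5.4.** Put $D=\operatorname{dist}(\xi,V_{k-1})$ and $T=D/(8k\sqrt d)$. Since $p_1$ is bounded, we may assume $T\ge2$. Split $Y_1$ into independent parts $Y^{(1)},Y^{(2)},Y^{(3)}$, formed by the jumps with length in $(0,1]$, $(1,T]$ and $(T,\infty)$.

The characteristic exponent of $Y^{(1)}$ is smooth, has polynomially bounded derivatives, and differs from $N$ by a bounded function. So $Y^{(1)}$ has a Schwartz density. The density $q$ of $Y^{(1)}+Y^{(2)}$ is a mixture of its translates. Hence the integrals of $q$ over $k$-dimensional affine subspaces are bounded, uniformly in $T$ and in the subspace.

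Take $\lambda=(\log T)/T$. For $|s|\le T$ we have $\cosh(\lambda s)-1\le s^2/T$. Thus each coordinate of $Y^{(2)}$ satisfies $\mathbb E\exp(\pm\lambda Y_i^{(2)})\lesssim1$, and
$$\Pr\big(|Y^{(2)}|>D/4\big)\lesssim e^{-\lambda D/(4\sqrt d)}=T^{-2k}.$$
It follows that $q(z)\lesssim D^{-2k}$ for $|z|\ge D/2$. Since $p_1(\xi)=\mathbb E\,q(\xi-Y^{(3)})$, it remains to treat the event $|\xi-Y^{(3)}|<D/2$.

On this event, write $Y^{(3)}=\sum_{i=1}^hs_iv_i$ as the sum of its jumps. Its distance from the span of any fewer than $k$ jumps exceeds $D/2$. So some further jump has distance more than $D/(2h)$ from that span. Choosing successively, we find $k$ jumps, say the first $k$, with
$$\Delta\prod_{i\le k}|s_i|\ge\big(D/(2h)\big)^k,$$
where $\Delta$ is the $k$-dimensional volume spanned by $v_1,\dots,v_k$. As $|s_i|>T$, this implies
$$\prod_{i\le k}s_i^{-2}\le\Delta\,(2h)^k(DT)^{-k}.$$
With the other variables fixed, $\int q(\xi-\sum_is_iv_i)\,\Delta\,ds_1\cdots ds_k$ is an integral of $q$ over a $k$-dimensional affine subspace, so it is bounded.

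Let $\Lambda_T=\nu(|z|>T)\lesssim1$. By the compound Poisson formula, the event contributes at most a constant multiple of
$$\sum_{h\ge k}\frac1{h!}\binom hk\Lambda_T^{h-k}(2h)^k(DT)^{-k}\lesssim D^{-2k}.$$
This proves the lemma. ∎

**Proof of Lemma 5.5.** For $s=0$, use Theorem 5.1 with $N_0=\ell_1$. For $s=d-1$, use the Euclidean norm.

Let $0<s<d-1$, and let $E\subset[0,1]$ be the symmetric two-piece Cantor set of dimension $s/(d-1)$. Let $\rho$ be the image of the natural measure on $E^{d-1}$ under $u\mapsto(u,1)/|(u,1)|$. Then $\rho(B(v,r))\asymp r^s$ for $v\in\operatorname{supp}\rho$ and $r\le1$.

We use the following estimate [6, inequality (17)]. If a nondegenerate symmetric 1-stable Lévy measure satisfies $\nu(B(z,r))\lesssim r^\beta$ for $|z|=1$ and $r<1/2$, then $p_1(\xi)\lesssim(1+|\xi|)^{-1-\beta}$. Here it applies with $\beta=1+s$.

Take $\mu$ with $\widetilde\mu=\xi_1^{2d}|\widetilde\psi|^2$, where $\psi\neq0$ is real, smooth and supported in $\Theta/2$. Then $\widetilde\mu\,p_t\lesssim t^{2+s-d}$, and $\int\widetilde\mu\,p_t\lesssim t$ by (5). Thus $S_t(\mu)\lesssim t^{3+s}$, and Lemma 5.3 gives $\mathsf L(3+s)$.

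Now let $b_l,\mu_l,\mu$ be as in $\mathsf U(3+s)$, and put $t=1/b_l$. Let $\Sigma=V_1\cap\{1\le|\xi|\le2\}$. Its $Ct$-neighborhood $\Sigma_t$ has volume $O(t^{d-1-s})$. By Cauchy–Schwarz, (5) and (1),
$$\Big(\int_{\Sigma_t}|\widetilde\mu_l|\,p_t\Big)^2\lesssim t^{-1-s}Q_{b_l}(\mu_l)=o(t^2).$$

The part of $Y_t$ formed by jumps shorter than $1$ equals $Y_t$ with probability $1-O(t)$, and $Y_t$ has the law of $tY_1$. For large $C$ and small $t$, this part therefore has length at most $Ct$ with probability at least $1/2$. Restrict to the event that there is exactly one other jump and that it lies in $\Sigma$. Since $\widetilde\mu_l\to\widetilde\mu$ locally uniformly,
$$\liminf_l\frac1t\int_{\Sigma_t}|\widetilde\mu_l|\,p_t\ge\frac12\int_\Sigma|\widetilde\mu|\,d\nu.$$
Hence $\widetilde\mu=0$ on $\Sigma$. Apply the one-variable identity theorem to $\widetilde\mu(\lambda u,\lambda)$, first in $\lambda$ and then in each coordinate of $u\in E^{d-1}$. This gives $\mu=0$. ∎

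## Appendix D. Proof for Section 6

**Proof of Lemma 6.1.** Write $e_x(\theta)=\exp\{-(N(x-\theta)-N(x))/b\}$. Then $e_x=1+O(1/b)$ on $\Theta$, and $\nabla e_x(\theta)=e_x(\theta)\nabla N(x-\theta)/b$ almost everywhere.

For $\gamma=3$, take $\pi_x(\theta)=1+\theta\cdot\nabla N(x)/b$. Then $\Lambda\lesssim\omega/b+b^{-2}$, and Lemma 2.3 gives $\int\Lambda^2f_b\lesssim b^{-3}$.

For smooth $N$, take $\pi_x=1$ when $|x|\le2a\sqrt d$. Otherwise, take the Taylor polynomial of $e_x$ of degree $d$ at $0$. In the latter region, $\partial^\alpha N(x-\theta)=O(|x|^{1-|\alpha|})$ for $\theta\in\Theta$. By the chain rule, the derivatives of $e_x$ of order $d+1$ are
$$O\Big(\sum_{l=1}^{d+1}b^{-l}|x|^{l-d-1}\Big).$$
In both regions, therefore, $\Lambda(x)\lesssim b^{-1}(1+|x|)^{-d}+b^{-d-1}$. Since $f_b\lesssim b^{-d}$, we obtain $\int\Lambda^2f_b\lesssim b^{-d-2}$. ∎
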